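# The Approximation Threshold for Correlated Short Sales in Log-Robust Portfolio Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawas and Thiele address the Log-robust portfolio problem with short sales and correlated assets through heuristics. This paper determines how well any polynomial-time method can do. Let $p$ be the limit on short sales, as a fraction of wealth. Unless P = NP, the best approximation ratio is $1+p$, which the manager already obtains by never selling short.

We then refine this threshold. Suppose that each stock's own uncertainty driver moves its log-return by at most $a$. Take as benchmark the best portfolio that short-sells only stocks whose log-returns the other drivers move by at most $D$. In the limit where the budget of uncertainty grows and the Euclidean norm of each stock's loadings on the other drivers vanishes, the best ratio is exactly

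$$1+p\left(1-\min_{0\le\theta\le1}\frac{(1-\theta+\theta e^{2a})\,e^{2\theta D}}{1-\theta+\theta e^{2(a+D)}}\right),$$

again unless P = NP. A single linear programming problem attains it to any prescribed accuracy. Both lower bounds hold with nonnegative correlations and a budget of $\sqrt n$ for $n$ stocks. The hard instances use long positions whose exposure to other drivers exceeds $D$. If every stock obeys the bound $D$ and correlations of both signs are allowed, the formula remains sharp to first order as $p\to0$.

## 1 Introduction

A manager who sells a stock short takes on a liability that is convex in the stock's continuously compounded rate of return. The dangerous scenarios are those where several sources of uncertainty push the same stock up together. With many correlated stocks, finding these scenarios is a combinatorial problem. A manager with limited computing time may therefore have to protect the portfolio against scenarios that cannot occur. The goal of this paper is to measure the wealth that this costs.

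**Literature Review.** The Log-robust model of Kawas and Thiele [12] applies the budget of uncertainty of Bertsimas and Sim [6] to log-returns. Without short sales it reduces to linear programming, even for correlated assets. In [11], the same authors allow short sales and propose a reformulation for independent assets. For correlated assets they give three heuristics, which respectively discard, average and bound the troublesome correlations. They evaluate these by simulation. We are not aware of a published approximation guarantee or hardness result for that problem.

The closest complexity result concerns robust geometric programming. Hsiung, Kim and Boyd [10] gave tractable approximations of uncertain sums of exponentials, and Chassein and Goerigk [7] proved the exact problem co-NP-hard. That result does not give a threshold for the present problem. Here the manager chooses the coefficients and can avoid a difficult sum altogether. Moreover, the exponents must come from the symmetric square root of a covariance matrix.

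Our tools have well-known origins. The upper bound uses McCormick's inequalities [13] and independent randomized rounding. The lower bound encodes a two-prover game in a nonconvex program, an idea used by Bellare and Rogaway [5]. It relies on a variant of the long code [4], and its decoding step, through families of disjoint label sets, is in the style of Dinur et al. [8]. To pass from valuing portfolios to finding them, we adapt the pruning argument of [1, 3, 14].

**Contributions.**

- (a) We give a tractable model for correlated short sales that certifies the worst-case wealth of its portfolio. We bound its approximation ratio in every market, and more sharply for weak correlation and large budgets.
- (b) We prove that these ratios cannot be improved unless P = NP, even by an algorithm that only returns a portfolio and makes no claim about its value. In particular, no polynomial-time heuristic has a better worst-case ratio over all markets than banning short sales.

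**Outline.** Section 2 sets up the problem and revisits independent assets, where one statement of [11] needs correction. Section 3 gives the matching bounds for correlated assets, and Section 4 concludes. The appendix contains the proofs.

## 2 The Case of Independent Assets

### 2.1 Problem Setup

We state the model for general correlations, since it is used throughout. Initial wealth is 1, and the notation is as follows:

- $n$: the number of stocks,
- $k_i>0$: the nominal gross return of stock $i$,
- $A$: the symmetric positive definite loading matrix, written $c\sqrt T\,Q^{1/2}$ in [11],
- $a_i=A_{ii}$: the loading of stock $i$ on its own driver $y_i$,
- $t_i(y)=\sum_{j\ne i}A_{ij}y_j$: the effect of the other drivers on stock $i$,
- $\Gamma\in\{1,\dots,n\}$: the budget of uncertainty,
- $p>0$: the limit on the amount sold short.

The return of stock $i$ is $r_i(y)=k_i\exp(a_iy_i+t_i(y))$. With $z_+=\max(z,0)$, the sets of scenarios and portfolios are

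$$Y=\{y\in[-1,1]^n:\|y\|_1\le\Gamma\},\qquad X=\Big\{x:\sum_ix_i=1,\ \sum_i(-x_i)_+\le p\Big\}.$$

Every $x\in X$ has $\|x\|_1\le1+2p$. Problem (10) of [11] is

$$V=\max_{x\in X}W(x),\qquad W(x)=\min_{y\in Y}\sum_ix_ir_i(y).\tag{1}$$

We write $V_{\rm long}$ for the optimum without short sales.

The inputs to algorithms are rational. "Polynomial time" means polynomial in the input length and in $\max_{i,\,y\in Y}|(Ay)_i|$, which governs the number of digits of the returns. This quantity is bounded by a constant in our hard instances.

### 2.2 Partial Short-Selling

Assets are independent when $A$ is diagonal. Theorem 2.4(i) of [11] asserts that the manager then short-sells either nothing or the full amount $p$. This can fail.

**Example 2.1 (Interior Optimum).** Let $n=2$, $\Gamma=p=1$, $k=(4,1)$, $e^{a_1}=2$ and $e^{a_2}=8$. Portfolios have the form $(1+s,-s)$ with $-2\le s\le1$. The scenarios $(-1,0)$ and $(0,1)$ give

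$$W\le\min(2+s,\ 4-4s),$$

which is below $12/5$ unless $s=2/5$. For $s=2/5$, the worst case has the form $y=(z-1,z)$ with $0\le z\le1$. The wealth there is $(14u-2u^3)/5$, where $u=2^z\in[1,2]$. This function is concave and equals $12/5$ at both endpoints. The unique optimum therefore short-sells $2/5$ of the allowed amount.

Accordingly, we keep the short-sales limit as an inequality. We do retain the secant idea of [11, Lemma 2.3(ii)], in a two-sided form. Let

$$\widehat Y=\Big\{(y,q):|y_i|\le q_i\le1\ \forall i,\ \sum_iq_i\le\Gamma\Big\},\qquad\varphi_i=1+y_i\sinh a_i+q_i(\cosh a_i-1).$$

Then $\varphi_i=\mathbb E\,e^{a_i\xi}$, where $\xi$ follows the *three-point law* on $\{-1,0,1\}$ with $\mathbb E\xi=y_i$ and $\mathbb E|\xi|=q_i$. In particular, $e^{a_iy_i}\le\varphi_i\le e^{a_i}$. For an independent asset, $k_i\varphi_i$ is thus a linear upper bound on the cost of closing a short position.

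## 3 The Case of Correlated Assets

### 3.1 Problem Setup

We measure correlation in two ways:

$$D_i=\max_{y\in Y}|t_i(y)|,\qquad\nu=\max_i\Big(\sum_{j\ne i}A_{ij}^2\Big)^{1/2}.$$

We call $D_i$ the *spillover* of stock $i$. It is the sum of the $\Gamma$ largest values $|A_{ij}|$, $j\ne i$, and is the quantity $c\sqrt T L_i$ in Heuristic 3 of [11].

Small $\nu$ means weak correlation. For instance, if all $a_i$ equal $a$, the correlation between two distinct stocks is at most $(2a\nu+\nu^2)/a^2$ in absolute value. Many weak correlations can still add up to a large spillover.

Let $V_D$ be the optimum of Problem (1) over portfolios that short-sell only stocks with $D_i\le D$. It equals $V$ whenever some optimal portfolio has this property. An algorithm *achieves ratio $\rho$ against $V_D$* if it returns $\hat x\in X$ with $\rho W(\hat x)\ge V_D$. The algorithm itself may short-sell any stock. Ratios against other benchmarks are defined in the same way.

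With $g_\theta(s)=1-\theta+\theta e^{2s}$, define

$$S(a,D)=\max_{0\le\theta\le1}\frac{g_\theta(a+D)}{g_\theta(a)\,e^{2\theta D}},\qquad\alpha(p,a,D)=1+p\Big(1-\frac1{S(a,D)}\Big).\tag{2}$$

**Lemma 3.1 (Size of the Threshold).** *For $a,D\ge0$, the function $S$ is continuous and nondecreasing in each argument, and*

$$2D\tanh(a/2)\ \le\ \ln S(a,D)\ \le\ 2D\tanh(a/2)+D^2/2.$$

The boundary value $S(0,R)$ is the largest ratio between the secant of the exponential on $[-R,R]$ and the exponential itself. It is known as Specht's ratio [16].

### 3.2 The Tractable Model

We keep the exact returns of the stocks held long. For a stock sold short, we bound the two factors $e^{a_iy_i}$ and $e^{t_i(y)}$ separately and then linearize their product. Let

$$\chi_i=\cosh D_i+t_i(y)\,\frac{\sinh D_i}{D_i}\qquad(\chi_i=1\text{ if }D_i=0),$$

$$\ell_i(y,q)=k_i\min\Big\{e^{D_i}\varphi_i+e^{-a_i}(\chi_i-e^{D_i}),\ \ e^{-D_i}\varphi_i+e^{a_i}(\chi_i-e^{-D_i})\Big\}.\tag{3}$$

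The function $\ell_i$ is a minimum of two affine functions of $(y,q)$.

**Lemma 3.2 (Cost of a Short Position).** *On $\widehat Y$:*

*(i) $r_i(y)\le\ell_i(y,q)$;*

*(ii) $\ell_i(y,q)\le S(a_i,D_i)\,k_i\varphi_ie^{t_i(y)}$;*

*(iii) $\ell_i(y,q)\le S(0,a_i+D_i)\,r_i(y)$.*

The model is

$$\begin{aligned}U=\max_{x^+,x^-\ge0}\quad&\min_{(y,q)\in\widehat Y}\ \sum_ix_i^+r_i(y)-\sum_ix_i^-\ell_i(y,q)\\ \text{s.t.}\quad&\sum_i(x_i^+-x_i^-)=1,\qquad\sum_ix_i^-\le p.\end{aligned}\tag{4}$$

**Theorem 3.3 (Performance Guarantee).**

*(i) For fixed $p$ and $\varepsilon>0$, one linear programming problem yields, in polynomial time, a portfolio $\hat x\in X$ with $W(\hat x)\ge(1-\varepsilon)U$.*

*(ii) In every market, $V\le(1+p)V_{\rm long}\le(1+p)U$. If $x\in X$ short-sells only stocks with $a_i+D_i\le R$, then $W(x)\le\alpha(p,0,R)\,U$.*

*(iii) Suppose that $a_i\le a$ for all $i$, and that $\omega=\nu+a/\sqrt\Gamma\le1$. Then, for every $D\ge0$,*

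$$V_D\le\big[\alpha(p,a,D)+26(1+2p)e^{2a}\omega\big]\,U.$$

Part (iii) rests on the following observation. Under weak correlation, the adversary can randomize a stock's own driver while barely disturbing the other stocks. The secant in that driver then describes a real risk, and costs the manager almost nothing.

### 3.3 The Lower Bound

The difficulty lies in deciding whether the drivers can reach their extremes together. We first isolate it in a statement about linear inequalities with nonnegative coefficients. Below, "avg" denotes a uniform average.

**Lemma 3.4 (Packing Gap).** *Fix rationals $\theta,\delta\in(0,1)$. There are a rational $\gamma>0$ and a polynomial-time map from Boolean formulas to systems*

$$b_e\cdot w\le\beta_e\quad(e\in\mathcal E),\qquad w\in[0,1]^{\mathcal J},$$

*where $b_e\ge0$, $\|b_e\|_1=1$, $\theta\le\beta_e\le1$, and all coefficients have a fixed common denominator, such that:*

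*(i) If the formula is satisfiable, there is a random solution $w\in\{0,1\}^{\mathcal J}$ with $\mathbb Ew_j=\theta$ for all $j$.*

*(ii) If it is unsatisfiable, every $w\in[0,1]^{\mathcal J}$ with $\operatorname{avg}_j(w_j-\theta)_+\ge\delta$ has $\operatorname{avg}_e(b_e\cdot w-\beta_e)_+\ge\gamma$.*

We turn each variable into a sector of weakly correlated stocks. Each inequality becomes an insurance stock, which pays well when the inequality is violated. In case (i), entire sectors can rise together and short sales earn essentially nothing. In case (ii), the manager short-sells the sectors and buys a little insurance.

**Theorem 3.5 (Lower Bound).** *Assume P $\ne$ NP, and fix positive rationals $p,a,D,\nu_0,\Gamma_0$. Consider markets with $a_i=a$ for all $i$, $\nu\le\nu_0$ and $\Gamma=\sqrt n\ge\Gamma_0$.*

*(i) No polynomial-time algorithm achieves a ratio $\rho<\alpha(p,a,D)$ against $V_D$, even if all entries of $A$ are nonnegative.*

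*(ii) Suppose instead that every stock has $D_i\le D$, so that $V_D=V$, and allow entries of both signs. For each $\varepsilon>0$ there is $p_0=p_0(a,D,\varepsilon)>0$ such that no polynomial-time algorithm achieves a ratio*

$$\rho<1+\min(p,p_0)\Big(1-\frac1{S(a,D)}-\varepsilon\Big).$$

*Both statements also hold with $\Gamma=n$. In the hard instances, all $k_i$, $1/k_i$ and $D_i$ are bounded by a constant independent of $n$.*

**Corollary 3.6 (Approximation Thresholds).** *Assume P $\ne$ NP, and fix positive rationals $p,a,D,R$. The infimum of the ratios achievable in polynomial time is:*

*(i) $1+p$, against $V$, over all markets;*

*(ii) $\alpha(p,a,D)$, against $V_D$, over markets with all $a_i\le a$, $\nu\le\nu_0$ and $\Gamma\ge\Gamma_0$, in the limit $\nu_0\to0$, $\Gamma_0\to\infty$;*

*(iii) $\alpha(p,0,R)$, over all markets, against the best portfolio that short-sells only stocks with $a_i+D_i\le R$.*

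**Remarks.**

- For small spillover, $\alpha(p,a,D)=1+2pD\tanh(a/2)+O(pD^2)$. The unavoidable loss is of first order in the spillover.
- With $D=\nu=0$, Theorem 3.3(iii) shows that Problem (4) is asymptotically exact for independent assets of bounded volatility as $\Gamma\to\infty$.
- Replacing $t_i(y)$ by $D_i$, as Heuristic 3 of [11] does, can overstate a short liability by a factor $e^{2D_i}$. The factor $S(a,D)$ tends to $e^{2D}$ as $a\to\infty$, but is much closer to 1 at ordinary volatilities.
- Take $p=0.3$, $D=0.2$ and $a=0.4$, which corresponds to about 29% annual volatility with the six-month horizon and $c=1.96$ of [11]. Lemma 3.1 places $\alpha(p,a,D)$ between 1.022 and 1.029. Without weak correlation, the threshold for the same total range is $\alpha(0.3,0,0.6)\approx1.049$.
- These are worst-case statements about large markets. They do not conflict with the good performance reported in [11] on 50 stocks.

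## 4 Conclusions

Unless P = NP, the correlated Log-robust problem with short sales can be approximated within $1+p$ and no better. Improved guarantees require structure. For weak correlation and large budgets, the best guarantee is the explicit function (2) of leverage, volatility and the spillover of the stocks sold short, and Problem (4) attains it.

When the spillover of every stock is bounded, including those held long, Theorem 3.5(ii) rules out a polynomial-time approximation scheme for each $p>0$. It also shows that (2) is sharp to first order as $p\to0$. We have not determined the exact threshold for that class at fixed $p$.

## A Proofs

### A.1 Proof of Lemma 3.1

Continuity holds because $S$ is the maximum of a continuous function over a compact interval. Let $\psi=\ln g_\theta$ and $z=\theta e^{2s}/g_\theta(s)$. Then $\psi'=2z$, $\psi'(0)=2\theta$ and $\psi''=4z(1-z)\in[0,1]$.

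The logarithm of the ratio in (2) is $\int_a^{a+D}(\psi'(s)-2\theta)\,ds$. The integrand is nonnegative and nondecreasing, which gives monotonicity. The integral exceeds $D(\psi'(a)-2\theta)$ by an amount in $[0,D^2/2]$. Finally, $\psi'(a)-2\theta$ is concave in $\theta$ and stationary at $\theta=1/(1+e^a)$, where it equals $2\tanh(a/2)$. $\square$

### A.2 Proof of Lemma 3.2

Drop the index $i$ and take $k=1$. Write $t=(2\theta-1)D$ with $\theta\in[0,1]$, so that $\chi=(1-\theta)e^{-D}+\theta e^D\ge e^t$. Let $P_1,P_2$ be the two expressions in (3). Then

$$P_1-\varphi\chi=(\varphi-e^{-a})(e^D-\chi),\qquad P_2-\varphi\chi=(e^a-\varphi)(\chi-e^{-D}).\tag{5}$$

(i) Both products in (5) are nonnegative, and $\varphi\chi\ge e^{ay+t}$.

(ii) For fixed $\chi$, the ratio $P_1/\varphi$ is nondecreasing in $\varphi$, and $P_2/\varphi$ is nonincreasing. At $\varphi=e^{-a}g_\theta(a)$, both $P_1$ and $P_2$ equal $e^{-a-D}g_\theta(a+D)$. Hence

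$$\frac\ell\varphi\le e^{-D}\,\frac{g_\theta(a+D)}{g_\theta(a)}\le S(a,D)\,e^t.$$

(iii) Both expressions increase with $\varphi$, so it suffices to consider $q=1$. Then $\varphi=\mathbb Ee^{a\xi}$ and $\chi=\mathbb Ee^{D\zeta}$ for random signs $\xi,\zeta$ with means $y$ and $2\theta-1$. Couple them so that either $\xi\le\zeta$ always, or $\xi\ge\zeta$ always.

By (5), one of the affine functions $P_1,P_2$ agrees with the product at every possible value of $(e^{a\xi},e^{D\zeta})$. Thus $\ell\le\mathbb Ee^{a\xi+D\zeta}$. The exponent lies in $[-a-D,a+D]$ and has mean $ay+t$. Bounding the exponential by its secant on this interval gives $\ell\le S(0,a+D)e^{ay+t}$. $\square$

### A.3 Proof of Theorem 3.3

The objective of (4) is linear in $(x^+,x^-)$ and convex in $(y,q)$, and both domains are compact and convex. The minimax theorem gives

$$U=\min_{(y,q)\in\widehat Y}\Big[\max_ir_i(y)+p\big(\max_ir_i(y)-\min_i\ell_i(y,q)\big)_+\Big].\tag{6}$$

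(i) Take the tangents to the exponential on a grid of mesh $h\le1$ covering $[-a_i-D_i,a_i+D_i]$. Since $(1+z)e^{-z}\ge1-z^2$ for $|z|\le1$, they give affine minorants of $r_i$ whose maximum is at least $(1-h^2)r_i$.

Let the manager split $x_i^+$ among these minorants, and $x_i^-$ between the two affine functions in (3). The resulting problem is bilinear over two polytopes. Dualizing its inner minimization gives one linear programming problem. By Lemma 3.2(i), its value is a lower bound on $W(x^+-x^-)$ at its optimal solution.

Formula (6) holds for this problem with each $r_i$ replaced by the maximum of its minorants. Its value is therefore at least $(1-(1+p)h^2)U$. Choose $h$ with $(1+p)h^2\le\varepsilon/2$. Because $U\ge\max_ik_ie^{-a_i-D_i}$, rounding the affine functions to polynomially many bits costs at most another $\varepsilon U/2$.

(ii) The minimax theorem also gives $V_{\rm long}=\min_{y\in Y}\max_ir_i(y)\le U$. Every $x\in X$ has wealth at most $(1+p)\max_ir_i(y)$ in scenario $y$. Hence $V\le(1+p)V_{\rm long}$.

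Now fix a minimizer $(y,q)$ of (6), and set

$$M=\max_ir_i(y),\qquad m=\min\{M,\ \min_i\ell_i(y,q)\}.$$

Then $0<m\le M\le U=M+p(M-m)$. For $0\le s\le p$ and $S\ge1$,

$$(1+s)M-\frac{sm}S=M+s(M-m)+sm\Big(1-\frac1S\Big)\le\Big[1+p\Big(1-\frac1S\Big)\Big]U.\tag{7}$$

By Lemmas 3.1 and 3.2(iii), each stock that $x$ short-sells has $r_i(y)\ge m/S(0,R)$. Evaluate $x$ at $y$ and apply (7), with $s$ the amount sold short.

(iii) Keep $(y,q)$, $M$ and $m$, and let $S=S(a,D)$. We construct a random scenario that limits the expected wealth of every portfolio allowed in $V_D$.

*Randomizing the drivers.* We choose independent variables $\xi_i$ and write $\bar r_i=k_ie^{t_i(y)}\mathbb Ee^{a_i\xi_i}$.

If $D_i>D$ or $r_i(y)\ge m/S$, let $\xi_i=y_i$. Otherwise, the constant $y_i$ gives $\bar r_i<m/S$, whereas the three-point law gives $\bar r_i\ge m/S$ by Lemmas 3.1 and 3.2(ii). In that case, use the mixture of these two laws for which $\bar r_i=m/S$.

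For all $i$ we now have $|\xi_i|\le1$, $\mathbb E\xi_i=y_i$, $\mathbb E|\xi_i|\le q_i$ and $\bar r_i\le M$. Also $\bar r_i\ge m/S$ whenever $D_i\le D$.

The variable $\Delta_i=t_i(\xi)-t_i(y)$ is independent of $\xi_i$. Jensen's inequality and Hoeffding's lemma give $1\le\mathbb Ee^{\lambda\Delta_i}\le e^{\lambda^2\nu^2/2}$. Since $\nu\le1$ and $r_i(\xi)\le Me^{2a+\Delta_i}$, we obtain

$$|\mathbb Er_i(\xi)-\bar r_i|\le\nu M,\qquad\big(\mathbb Er_i(\xi)^2\big)^{1/2}\le e^{2a+1}M.\tag{8}$$

*Restoring the budget.* Let $B=\|\xi\|_1$, $Z=(B-\Gamma)/\sqrt\Gamma$ and $\xi'=\xi\,\Gamma/\max(B,\Gamma)$. Then $\xi'\in Y$. If $B>\Gamma$, the inequality $\|\xi\|_2\le\sqrt B$ gives

$$|\ln r_i(\xi')-\ln r_i(\xi)|\le\frac{B-\Gamma}B\,(a+\nu\sqrt B)\le\omega Z.$$

As $\omega\le1$, in all cases $|r_i(\xi')-r_i(\xi)|\le\omega\,r_i(\xi)(e^{Z_+}-1)$.

The variable $B$ is a sum of independent variables in $[0,1]$, with $\mathbb EB\le\Gamma$ and $\Gamma\ge1$. Therefore

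$$\mathbb E(e^{Z_+}-1)^2\le\mathbb Ee^{2Z}\le\exp\big(\Gamma(e^{2/\sqrt\Gamma}-1)-2\sqrt\Gamma\big)\le\exp(e^2-3)<81.$$

The Cauchy–Schwarz inequality and (8) yield

$$|\mathbb Er_i(\xi')-\bar r_i|\le(\nu+9e^{2a+1}\omega)M\le26e^{2a}\omega U.$$

If $x$ is allowed in $V_D$ and short-sells the amount $s$, then

$$W(x)\le\sum_ix_i\,\mathbb Er_i(\xi')\le(1+s)M-\frac{sm}S+26(1+2p)e^{2a}\omega U.$$

Inequality (7) completes the proof. $\square$

### A.4 Proof of Lemma 3.4

We use the standard hardness of Label Cover. It follows from the PCP theorem [2] and parallel repetition [15], applied to the regular formulas of [9].

> For every $\varepsilon_0>0$, there is a polynomial-time map from formulas to biregular bipartite graphs, with a surjection $\pi_{vu}:\Sigma\to\Sigma'$ on each edge from a left vertex $v$ to a right vertex $u$. The degrees and the label sets $\Sigma,\Sigma'$ depend only on $\varepsilon_0$. A labeling satisfies an edge if $\pi_{vu}$ maps the label of $v$ to the label of $u$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\varepsilon_0$ of the edges.

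Set $\eta=\delta/6$, and choose an integer $d\ge2$ with $(\theta/(\theta+\eta))^d\le\eta$. Set $\tau=(\eta/d)^2$ and take $\varepsilon_0<\eta\tau^2/d$. Fix a finite cyclic group $G$ and a subset $I$ with $|I|=\theta|G|$.

*The system.* There is one variable $w_{v,h}$ for each left vertex $v$ and each function $h:\Sigma\to G$.

A *local choice* at a right vertex $u$ consists of a shift $s\in G$ and labels $\lambda_v$ for the neighbors of $u$, such that all the images $\pi_{vu}(\lambda_v)$ agree. It defines a vector with coordinates

$$w_{v,h}=\mathbf 1[h(\lambda_v)+s\in I],\qquad v\text{ adjacent to }u.\tag{9}$$

Let $P_u$ be the set of nonnegative vectors that are coordinatewise at most some convex combination of these vectors. Local choices exist by surjectivity. Averaging over $s$ shows that $P_u$ contains the constant vector $\theta$.

Thus $P_u$ is a full-dimensional, down-closed polytope in the unit cube. Its facets other than nonnegativity can be written $b\cdot w\le\beta$, with $b\ge0$, $\|b\|_1=1$ and $\theta\le\beta\le1$. Only a constant number of different polytopes can occur. Hence the coefficients have a fixed common denominator, and by repeating inequalities we may give every $u$ the same constant number $E_0$ of them.

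The system consists of these inequalities for all $u$. Set $\gamma=\theta\eta^2/E_0$.

*Proof of (i).* Use (9) with a labeling that satisfies every edge, and one uniformly random shift.

*Proof of (ii).* Suppose that $\operatorname{avg}(w_{v,h}-\theta)_+\ge6\eta$ and that the average violation is below $\gamma$. Call $u$ *good* if none of its inequalities is violated by more than $\theta\eta$. At most a fraction $\eta$ of the right vertices are not good.

Let $w'=w/(1+\eta)$, so that $w'\ge w-\eta$ coordinatewise. Since $\beta\ge\theta$, the restriction of $w'$ lies in $P_u$ for each good $u$. Fix a distribution $\mu_u$ on local choices that witnesses this. For $v$ adjacent to $u$, define

$$F_{vu}(h)=\Pr_{\mu_u}[h(\lambda_v)+s\in I]\ \ge\ w'_{v,h},\qquad T_{vu}=\{\lambda:\Pr_{\mu_u}[\lambda_v=\lambda]\ge\tau\}.$$

Note that $|T_{vu}|\le1/\tau$.

For uniformly random $h$, the variable $F_{vu}$ has mean $\theta$. It is a sum of independent terms, one for each label $\lambda$. The term for $\lambda$ depends only on $h(\lambda)$ and lies between 0 and $\Pr_{\mu_u}[\lambda_v=\lambda]$. Let $\bar F_{vu}$ be the conditional expectation of $F_{vu}$ given the values of $h$ on $T_{vu}$. Adding the variances of the remaining terms gives

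$$\mathbb E|F_{vu}-\bar F_{vu}|\le\sqrt\tau.$$

Call $v$ *active* if $\mathbb E_h(w'_{v,h}-\theta)_+>3\eta$. These expectations are at most 1 and average at least $5\eta$. So at least a fraction $2\eta$ of the left vertices are active.

We claim that an active $v$ has no sequence $u_1,\dots,u_d$ of good neighbors, repetitions allowed, whose sets $T_{vu_j}$ are pairwise disjoint. If it did, the variables $\bar F_{vu_j}\in[0,1]$ would be independent, each with mean $\theta$. We have

$$w'_{v,h}\le\min_j\bar F_{vu_j}+\sum_j|F_{vu_j}-\bar F_{vu_j}|.$$

Applying Markov's inequality to each $\bar F_{vu_j}$ at level $\theta+\eta$ would give

$$\mathbb E_h(w'_{v,h}-\theta)_+\le\eta+\Big(\frac\theta{\theta+\eta}\Big)^d+d\sqrt\tau\le3\eta,$$

which contradicts the activity of $v$.

It follows that, for active $v$, every set $T_{vu}$ with $u$ good is nonempty. Moreover, a maximal pairwise disjoint family of these sets has fewer than $d$ members. Its union $\Lambda_v$ has at most $d/\tau$ labels and meets every such $T_{vu}$.

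Label each active $v$ that has a good neighbor uniformly from $\Lambda_v$. Independently, label each good $u$ with the common image of a local choice drawn from $\mu_u$. Label the other vertices arbitrarily.

An edge from an active vertex to a good vertex is satisfied with probability at least $(\tau/d)\tau$. By biregularity, such edges form a fraction at least $2\eta-\eta=\eta$ of all edges. Some labeling therefore satisfies a fraction at least $\eta\tau^2/d>\varepsilon_0$, so the formula is satisfiable. $\square$

### A.5 Proof of Theorem 3.5

**Step 1: a market for one formula.** For rationals $D'\in(0,D)$ and $\theta\in(0,1)$, let

$$f(w)=\frac{g_w(a)\,e^{2D'w}}{g_\theta(a+D')},\qquad0\le w\le1.$$

This function is increasing, is at most $1/\theta$, and has a finite Lipschitz constant $H$. By choosing $D'$ and $\theta$ first and a rational $\delta$ afterwards, we can make $\delta$ arbitrarily small and $f(\theta)+H\delta$ arbitrarily close to $1/S(a,D)$.

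Apply Lemma 3.4 with these parameters. Set $L=p/(\theta\delta\gamma)$ for part (i), and $L=D$ for part (ii). Let $N$ be a large multiple of the common denominator. The market contains:

- a *sector* of $N$ stocks for each variable $j$,
- a *slack group* of $N$ stocks and one *insurance stock* for each inequality $e$,
- one *base stock*.

All diagonal entries of $A$ equal $a$. The off-diagonal entries are symmetric, and are zero except for the following:

- $D'/N$ between distinct stocks of the same sector,
- $Lb_{ej}/(2N)$ between insurance stock $e$ and each stock of sector $j$,
- $L/(2N)$ between insurance stock $e$ and each stock of slack group $e$.

For part (ii) only, add a *mirror stock* for each $e$. Its off-diagonal entries are the negatives of those of insurance stock $e$.

For a vector $y$ with coordinates in $[-1,1]$, let $w_j$ and $s_e$ be the averages of $(1+y_i)/2$ over sector $j$ and slack group $e$. Put $z_e=b_e\cdot w+s_e-\beta_e$. The table specifies the nominal returns and the resulting *ideal returns*.

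| Stock $i$ | $k_i$ | Ideal return |
|---|---|---|
| base | $e^a$ | $e^{a(1+y_i)}$ |
| insurance $e$ | $e^{a+L(1-\beta_e)}$ | $e^{a(1+y_i)}e^{Lz_e}$ |
| mirror $e$ | $e^{a-L(1-\beta_e)}$ | $e^{a(1+y_i)}e^{-Lz_e}$ |
| in sector $j$ | $e^{a+D'}/g_\theta(a+D')$ | $e^{a(1+y_i)}e^{2D'w_j}/g_\theta(a+D')$ |
| in slack group $e$ | $e^a/g_{\beta_e-\theta}(a)$ | $e^{a(1+y_i)}/g_{\beta_e-\theta}(a)$ |

In the first three rows, the ideal return is the true return. In the last two, their logarithms differ by at most $(D'+L|\mathcal E|)/N$.

Take $N$ to be a sufficiently large constant multiple of $|\mathcal E|$, and round the $k_i$ to rationals. All returns are then bounded by a constant $C\ge1$, and the true and ideal returns differ uniformly by as small a constant as we wish. The same choice of $N$ ensures the following.

- *Positive definiteness.* The off-diagonal sector blocks have eigenvalues at least $-D'/N$. The insurance and mirror entries contribute a matrix of spectral norm at most $L\sqrt{|\mathcal E|/N}$. Hence $A$ is positive definite.
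- *Weak correlation.* We have $\nu^2=O(1/N+|\mathcal E|/N^2)$, so $\nu\le\nu_0$.
- *Spillover.* Sector and slack stocks have $D_i\le D'+L|\mathcal E|/N\le D$. Insurance and mirror stocks have $D_i\le L$. In part (ii), every stock thus has $D_i\le D$.

**Step 2: satisfiable formulas.** Draw $w$ as in Lemma 3.4(i), and give every driver of sector $j$ the value $2w_j-1$. In slack group $e$, set a uniformly random subset of $N(\beta_e-b_e\cdot w)$ drivers to 1 and the others to $-1$. This count is an integer between 0 and $N$. Set all remaining drivers to $-1$.

Then $z_e=0$ for all $e$, and each driver of slack group $e$ equals 1 with probability $\beta_e-\theta$. The table shows that every ideal return has expectation 1.

**Step 3: unsatisfiable formulas.** Fix any $y$ with coordinates in $[-1,1]$, and let $\Phi=\operatorname{avg}_e(b_e\cdot w-\beta_e)_+$. By convexity, the average of $e^{a(1+y_i)}$ over sector $j$ is at most $g_{w_j}(a)$. The average ideal return $F$ of all sector stocks is therefore at most $\operatorname{avg}_jf(w_j)\le1/\theta$. Since $f(w)\le f(\theta)+H(w-\theta)_+$, Lemma 3.4(ii) gives

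$$F\le f(\theta)+H\delta\qquad\text{or}\qquad\Phi\ge\gamma.\tag{10}$$

For part (i), short-sell $p$ evenly across the sector stocks. Invest $\delta$ evenly in the insurance stocks and $1+p-\delta$ in the base stock. Since $s_e\ge0$ and $e^z\ge z_+$, the ideal wealth is at least $1+p-\delta+\delta L\Phi-pF$. As $\delta L\gamma=p/\theta$, in both cases of (10) this is at least

$$1+p\,(1-f(\theta)-H\delta)-\delta.$$

For part (ii), let $p_0=\theta D^2\gamma^2/2$ and $p'=\min(p,p_0)$. Short-sell $p'$ evenly across the sector stocks, and invest $1+p'$ evenly in the insurance and mirror stocks. Their average ideal return is at least

$$\operatorname{avg}_e\cosh(Dz_e)\ge1+D^2\Phi^2/2.$$

The ideal wealth is thus at least $1+p'+D^2\Phi^2/2-p'F$. In both cases of (10), this is at least

$$1+p'(1-f(\theta)-H\delta).$$

Here we choose the parameters so that $f(\theta)+H\delta\le1/S(a,D)+\varepsilon$. Then $p_0$ depends only on $a$, $D$ and $\varepsilon$.

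In either part, the parameters can be chosen so that the bound strictly exceeds $\rho$. After making the errors of Step 1 small enough, we obtain a constant $\kappa>0$ with two properties, stated for the true returns.

- **(Sat)** If the formula is satisfiable, some random $y$ with coordinates in $[-1,1]$ has $|\mathbb Er_i(y)-1|\le\kappa/(1+2p)$ for all $i$.
- **(Unsat)** Otherwise, some portfolio allowed in $V_D$ has wealth at least $\rho(1+2\kappa)$ for every $y$ with coordinates in $[-1,1]$.

**Step 4: from values to portfolios.** A returned portfolio does not by itself reveal which case holds, because evaluating $W$ is also difficult. We therefore offer the algorithm several markets at once.

Suppose that a polynomial-time algorithm achieves ratio $\rho$. Fix an integer $K\ge2$ with $K>(1+2p)C/\kappa$. Given formulas $\phi_1,\dots,\phi_K$, let $\psi_j=\bigvee_{i\ne j}\phi_i$. Combine the markets of $\psi_1,\dots,\psi_K$ block-diagonally.

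Let $\Gamma$ be the total number of stocks in these blocks. It is at least $\Gamma_0$ for large $N$. For the version with $\Gamma=\sqrt n$, add $\Gamma^2-\Gamma$ independent stocks with $k_i=1$ and $a_i=a$. In both versions, $Y$ contains every vector with coordinates in $[-1,1]$ that is supported on the blocks.

Run the algorithm to obtain $\hat x$, and let $\hat x^{(j)}$ be its restriction to block $j$. Discard the formula $\phi_j$ for which $\|\hat x^{(j)}\|_1$ is smallest. That norm is at most $(1+2p)/K$.

We claim that if some $\phi_i$ is satisfiable, a satisfiable formula remains. This is clear unless exactly one formula $\phi_{j^*}$ is satisfiable. In that case $\psi_{j^*}$ is unsatisfiable and every other $\psi_j$ is satisfiable. By (Unsat), $W(\hat x)\ge1+2\kappa$.

Use the random scenarios of (Sat) in the blocks $j\ne j^*$, and set all other drivers to zero. Then

$$1+2\kappa\le W(\hat x)\le1+\sum_i\hat x_i(\mathbb Er_i-1)\le1+\kappa+C\|\hat x^{(j^*)}\|_1.$$

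Hence $\|\hat x^{(j^*)}\|_1\ge\kappa/C>(1+2p)/K$, and $\phi_{j^*}$ is not discarded.

We can now decide satisfiability. Start with a list containing the input formula. For each variable in turn, replace every formula on the list by its two restrictions. Then apply the discarding procedure, to $K$ formulas at a time, until fewer than $K$ remain.

At every stage, the list contains a satisfiable formula if and only if the input is satisfiable. At the end it contains only constants. The procedure calls the algorithm at most $K$ times per variable, on instances of polynomial size. Hence P = NP. $\square$

### A.6 Proof of Corollary 3.6

Theorem 3.3 gives all three upper bounds. Theorem 3.5(i) gives the lower bound in (ii) directly.

For (i), fix $a>0$ and let $D\to\infty$. Lemma 3.1 gives $\alpha(p,a,D)\to1+p$, and $V\ge V_D$.

For (iii), apply Theorem 3.5(i) with $D=R-a$. In its markets, every portfolio allowed in $V_D$ short-sells only stocks with $a_i+D_i\le R$. By continuity, $\alpha(p,a,R-a)\to\alpha(p,0,R)$ as $a\to0$. $\square$
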